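\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\tL}{\widetilde{\Lambda}}

\title{Generalized Neural Collapse for Gradient Descent:\\
Stationary Points, Self-Duality and Jammed Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove \textit{Generalized Neural Collapse} for the limits of gradient descent in the
norm-constrained feature model, for any number of classes and any class sizes, without assuming
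that a global minimum is found. When the norm bound $\rho$ is large, every stationary point with
loss below $\log 2$ has collapsed features, is asymptotically self-dual in every class, and is close
to a critical configuration of the Tammes problem. For balanced classes the distance between
features and classifiers is exponentially small in $\rho^2$. In every dimension $d\ge3$, a rescaled
form of gradient descent reaches such a point from almost every initialization. This corrects and
extends the main theorem of Gao et al. Both corrections are necessary. Weight decay cannot stand in
for the norm constraint, and the limiting code need not be globally optimal, because every jammed
code traps an open set of initializations.
\end{abstract}

\section{Introduction}

Late in the training of a classifier, the last-layer features of each class shrink to a point, the
classifier vectors align with these points, and the points form a regular simplex. This is the
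\textit{Neural Collapse} of Papyan, Han and Donoho \cite{papyan}. A simplex with $C$ vertices needs
$d\ge C-1$ feature dimensions. For smaller $d$, the \textit{Generalized Neural Collapse} hypothesis
of Liu et al.\ \cite{liu} predicts that collapse and alignment persist, and that the classes spread
over a sphere.

Gao et al.\ \cite{gao} state this as a theorem about gradient descent. They begin with cross-entropy
under a norm bound $\rho$ and replace the bound by weight decay. They then assert that features and
classifiers merge, and that as $\rho\to\infty$ they minimize the largest pairwise correlation. The
contraction estimate in their proof, however, needs a feature weight decay larger than $C$, while
$\rho\to\infty$ corresponds to vanishing weight decay. Later work turned to \emph{global} optima
with normalized vectors at zero temperature. These are self-dual when $d=2$ or $C\le d+1$, by Jiang
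et al.\ \cite{jiang}, and when $d+2\le C\le 2d$, by Alcala et al.\ \cite{alcala}. Results on global
optima do not determine the outcome of training, since packing problems on spheres have many local
optima.

\textbf{First Contribution}
We describe \emph{all} low-loss stationary points of the norm-constrained model of \cite{gao}, for
every $C$, every $d\ge2$ and arbitrary class sizes (Theorem~\ref{thm:main}). Self-duality turns out
to follow from the first-order equations alone. It holds for every class, including classes whose
share of the loss is exponentially small. For $d\ge3$ we prove that all second-order stationary
points have low loss, which gives a theorem for almost every initialization.

\textbf{Second Contribution}
We determine which parts of the statement in \cite{gao} cannot be kept. With weight decay, the
claimed limit is not reached from any initialization when $C=7$ and $d=3$
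(Proposition~\ref{prop:wd}). With the norm constraint, every jammed code traps gradient descent, and
some jammed codes are far from optimal (Theorem~\ref{thm:trap}). Global optimality does hold for
$d=2$, and for $d+2$ balanced classes (Corollary~\ref{cor:global}).

\section{Preliminary}

\subsection{Neural Collapse}

There are $C\ge2$ classes. Class $y$ has $n_y\ge1$ samples with features $z_{y,i}\in\R^d$, and a
classifier vector $M_y\in\R^d$. We put $N=\sum_yn_y$, and call the data \emph{balanced} if all $n_y$
are equal. We number the four collapse properties as in \cite{gao}.
\begin{itemize}
\item[\textbf{NC1}] \textbf{Variability Collapse.} The features of class $y$ equal their mean.
\item[\textbf{NC2}] \textbf{Self-Duality.} This mean agrees with $M_y$.
\item[\textbf{NC3}] \textbf{Limiting Geometry.} The vectors $M_y$ form a well-separated spherical
configuration.
\item[\textbf{NC4}] \textbf{Nearest Classification.} The largest logit selects the nearest class mean.
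\end{itemize}

\subsection{Spherical Codes}

A \emph{code} is a tuple $X=(x_1,\dots,x_C)$ of distinct unit vectors in $\R^d$. Its \emph{maximal
correlation} is $t(X)=\max_{y\ne k}\ip{x_y}{x_k}$, and a pair attaining this value is a
\emph{contact}. A code is \emph{optimal} if it minimizes $t$, that is, if it solves the Tammes
problem. This is the problem in the conclusion \textbf{NC3} of \cite{gao}. Its solutions are called
Grassmannian frames there. We avoid that name, which usually refers to
$\max_{y\neq k}|\ip{x_y}{x_k}|$. The next two notions are standard in rigidity theory.

\begin{definition}[\textbf{Critical Code}]
A code $X$ is \emph{critical} if there are weights $\pi_{yk}=\pi_{ky}\ge0$, not all zero and
supported on contacts, such that
\begin{equation}\label{eq:stress}
\sum_{k\ne y}\pi_{yk}\big(x_k-t(X)\,x_y\big)=0\qquad\text{for every }y .
\end{equation}
\end{definition}

\begin{definition}[\textbf{Jammed Code} \cite{cohn}]
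A code $X$ is \emph{jammed} if every code $X'$ close enough to $X$ with $t(X')\le t(X)$ is the image
of $X$ under an orthogonal map.
\end{definition}

Equation \eqref{eq:stress} is the first-order optimality condition of the Tammes problem. Optimal
codes and jammed codes are therefore critical.

\section{Main Results}

The loss is the total cross-entropy, with the features treated as free variables:
\[
L(\bM,\bZ)=\sum_{y=1}^C\sum_{i=1}^{n_y}\ell_y(z_{y,i}),\qquad
\ell_y(z)=\log\sum_{k=1}^C e^{\ip{M_k-M_y}{z}} .
\]
Proofs are deferred to the appendices.

\subsection{Warmup: Weight Decay}

For balanced data, \cite{gao} runs gradient descent on
\begin{equation}\label{eq:wd}
L(\bM,\bZ)+\frac\omega2\sum_{y,i}\|z_{y,i}\|^2+\frac\lambda2\sum_y\|M_y\|^2,\qquad \lambda,\omega>0 .
\end{equation}
Jiang et al.\ \cite{jiang} report experiments in which weight decay fails to produce equal-length,
equally spaced features. The following simple obstruction is rigorous.

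\begin{proposition}\label{prop:wd}
Let $C=7$ and $d=3$. For every stationary point of \eqref{eq:wd}, every scale $\rho>0$ and every
optimal code $X$, we have $\max_y\|M_y/\rho-x_y\|>0.06$.
\end{proposition}

So \textbf{NC3} of \cite[Theorem 3.2]{gao} fails as stated, whatever the parameters and the
initialization. We return to the constrained problem for which \eqref{eq:wd} was a substitute.

\subsection{Optimization Perspective}

\textbf{Optimization Objective}
We study the model given by equations (1) and (2) of \cite{gao}:
\begin{equation}\label{eq:P}
\min L(\bM,\bZ)\quad\text{subject to}\quad \|M_y\|\le\rho,\quad\|z_{y,i}\|\le\rho\quad\text{for all }y,i .
\end{equation}
Let $x$ range over the $C+N$ vectors $M_y$ and $z_{y,i}$. A feasible point is \emph{stationary} if
$\nabla_xL=-\kappa_xx$ for multipliers $\kappa_x\ge0$ that vanish when $\|x\|<\rho$. A stationary
point is \emph{stable} if it also satisfies the second-order necessary condition
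\begin{equation}\label{eq:stable}
D^2L[\xi,\xi]+\sum_x\kappa_x\|\xi_x\|^2\ge0
\end{equation}
for all variations $\xi=(\xi_x)$ such that $\xi_x\perp x$ whenever $\|x\|=\rho$. We call these
variations \emph{admissible}.

\textbf{Gradient Descent}
Put $x'=x-\alpha\nabla_xL$. We update all vectors simultaneously, by one of two rules:
\[
\text{(PGD)}\quad x\leftarrow\frac{\rho\,x'}{\max\{\rho,\|x'\|\}},\qquad\qquad
\text{(RGD)}\quad x\leftarrow\frac{\rho\,x'}{\sqrt{\rho^2+\|x'\|^2-\|x\|^2}} .
\]
The first is projected gradient descent. The second, \emph{rescaled} gradient descent, comes from the
classical squared-slack formulation. One appends the coordinate $\sqrt{\rho^2-\|x\|^2}$ to $x$, takes
a gradient step, and normalizes to length $\rho$.

\begin{theorem}[\textbf{Generalized Neural Collapse}]\label{thm:main}
Fix $C\ge2$ and $n_1,\dots,n_C$. There are $c,K,\rho_0>0$, independent of $d$, such that the following
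holds for every $\rho\ge\rho_0$ and every step size $\alpha>0$ that is small enough in terms of
$\rho$, $d$ and the class sizes. Suppose that either
\begin{itemize}
\item[(a)] $d\ge2$, we run PGD, and $L<\log2$ at some iterate; or
\item[(b)] $d\ge3$, and we run RGD from a feasible point outside a certain Lebesgue null set.
\end{itemize}
Then the iterates converge to a point $(\bM,\bZ)$ with $L(\bM,\bZ)\le e^{-c\rho^2}$, and:

\smallskip\noindent
\textbf{(NC1)} All features of class $y$ equal one vector $z_y$, and $\|z_y\|=\rho$.

\smallskip\noindent
\textbf{(NC2)} The distance $\Delta=\max_y\|z_y-M_y\|$ satisfies $\Delta/\rho\le K\rho^{-2^{1-C}}$.
For balanced data,
\[
\Delta\le K\rho^{C-1}L(\bM,\bZ)\le K\rho^{C-1}e^{-c\rho^2}.
\]

\noindent
\textbf{(NC3)} As $\rho\to\infty$, every accumulation point of such limits $\bM/\rho$ is a critical
code $X$ with $t(X)\le1-c$.

\smallskip\noindent
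\textbf{(NC4)} We have $\arg\max_y\ip{M_y}{z}=\arg\min_y\|z-z_y\|$ for every $z\in\R^d$ whose two
largest logits differ by more than $2\|z\|\Delta$. This includes all training features.

\smallskip\noindent
The same conclusions hold at every stationary point of \eqref{eq:P} with $L<\log2$ and, if $d\ge3$,
at every stable point.
\end{theorem}

\begin{remark}
The condition $L<\log2$ is the usual marker of the terminal phase of training \cite{lyu,ji}. Case (b)
makes no assumption on the loss. Convergence of the iterates is assumed in \cite{gao}, and equality
of the limiting norms is asserted there. Here convergence and asymptotic equality of the norms are
conclusions, and the classes need not be balanced.
\end{remark}

\begin{remark}
Global minimizers of \eqref{eq:P} are a special case. The theorem applies equally to non-global local
minimizers and to low-loss saddle points, where comparing the loss with that of another configuration
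gives no information. It also applies to any stationary point of \eqref{eq:wd} with $L<\log 2$ whose
vectors have a common norm $\rho\ge\rho_0$, since such a point is stationary for \eqref{eq:P}.
\end{remark}

\begin{remark}
The proof treats the softmax probabilities as a Markov chain on the classes. For balanced data, the
asymmetry of the margins enters the stationarity equations as the entropy production of this chain,
up to a small error, and so it has a sign. A classifier vector inside the ball receives at least as
much probability flow as it emits, which gives a second term of the same sign. Together these force
\textbf{NC2}.
\end{remark}

\section{Further Exploration}

\subsection{Which Codes Are Reached?}

One may ask whether ``critical'' in \textbf{NC3} can be replaced by ``optimal''. The following partial
converse shows that it cannot. For a code $X$, let $\mathcal O_X$ be the set of configurations with
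$M_y=z_{y,i}=Qx_y$ for all $y,i$ and some orthogonal matrix $Q$.

\begin{theorem}[\textbf{Jammed Codes Trap Gradient Descent}]\label{thm:trap}
Let $d\ge2$, let $X$ be a jammed code, and let $\varepsilon>0$. There is a nonempty open subset
$\mathcal U$ of the product of unit balls with the following property. For all large $\rho$ and all
sufficiently small $\alpha$, both PGD and RGD started in $\rho\,\mathcal U$ remain within distance
$\varepsilon\rho$ of $\rho\,\mathcal O_X$ forever.
\end{theorem}

\begin{remark}
For $d\ge4$, the $C=2d(d-1)$ normalized roots of $D_d$ form a jammed code with $t=1/2$
\cite[Theorem 2.2 and Corollary 3.4]{cohn}. Two independent uniform unit vectors have inner product
at least $1/4$ with probability at most $e^{-d/32}$. By a union bound, optimal codes of this size have
$t<1/4$ for large $d$. Hence a set of initializations of positive measure leads to a non-optimal code,
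however large $\rho$ is.
\end{remark}

\subsection{Two Cases of Global Optimality}

\begin{corollary}\label{cor:global}
The code $X$ in \textbf{NC3} is optimal in the following cases.
\begin{itemize}
\item[(i)] In case (a) with $d=2$ and $C\ge3$, it is a regular $C$-gon, for any class sizes.
\item[(ii)] In case (b) with $C=d+2$ and balanced data, it has $t(X)=0$.
\end{itemize}
\end{corollary}

\section{Conclusion}

Under a large norm bound, collapse and self-duality are properties of stationary points, for any
number of classes. What depends on the initialization is the spherical code. Every limit is critical,
and every jammed code is approached from an open set of initializations. We have not tried to optimize
the constants, whose dependence on $C$ is poor. We leave open whether the almost-everywhere statement
also holds for PGD, or in dimension two.

\begin{thebibliography}{99}\small
\bibitem{alcala} J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule and Y. Xie.
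Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
\bibitem{abs} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for
semi-algebraic and tame problems. \emph{Math. Program.} 137:91--129, 2013.
\bibitem{bdl} J. Bolte, A. Daniilidis and A. Lewis. The {\L}ojasiewicz inequality for nonsmooth
subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}
17:1205--1223, 2007.
\bibitem{cohn} H. Cohn, Y. Jiao, A. Kumar and S. Torquato. Rigidity of spherical codes.
\emph{Geom. Topol.} 15:2235--2273, 2011.
\bibitem{fang} C. Fang, H. He, Q. Long and W. J. Su. Exploring deep neural networks via layer-peeled
model: minority collapse in imbalanced training. \emph{PNAS} 118, 2021.
\bibitem{gao} P. Gao, Q. Xu, P. Wen, H. Shao, Z. Yang and Q. Huang. A study of neural collapse
phenomenon: Grassmannian frame, symmetry and generalization. arXiv:2304.08914, 2023.
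\bibitem{garrod} C. Garrod, J. P. Keating and C. Thrampoulidis. The implicit bias of depth: from
neural collapse to softmax codes. arXiv:2605.23087, 2026.
\bibitem{ji} W. Ji, Y. Lu, Y. Zhang, Z. Deng and W. J. Su. An unconstrained layer-peeled perspective
on neural collapse. \emph{ICLR}, 2022.
\bibitem{jiang} J. Jiang, J. Zhou, P. Wang, Q. Qu, D. G. Mixon, C. You and Z. Zhu. Generalized neural
collapse for a large number of classes. \emph{ICML}, 2024.
\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht.
First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176:311--337, 2019.
\bibitem{liu} W. Liu, L. Yu, A. Weller and B. Sch\"olkopf. Generalizing and decoupling neural collapse
via hyperspherical uniformity gap. \emph{ICLR}, 2023.
\bibitem{lu} J. Lu and S. Steinerberger. Neural collapse under cross-entropy loss.
\emph{Appl. Comput. Harmon. Anal.} 59:224--241, 2022.
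\bibitem{lyu} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks.
\emph{ICLR}, 2020.
\bibitem{meyer} C. D. Meyer. Stochastic complementation, uncoupling Markov chains, and the theory of
nearly reducible systems. \emph{SIAM Rev.} 31:240--272, 1989.
\bibitem{mixon} D. G. Mixon, H. Parshall and J. Pi. Neural collapse with unconstrained features.
arXiv:2011.11619, 2020.
\bibitem{papyan} V. Papyan, X. Y. Han and D. L. Donoho. Prevalence of neural collapse during the
terminal phase of deep learning training. \emph{PNAS} 117:24652--24663, 2020.
\bibitem{rankin} R. A. Rankin. The closest packing of spherical caps in $n$ dimensions.
\emph{Proc. Glasgow Math. Assoc.} 2:139--144, 1955.
\bibitem{schnak} J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master
equation systems. \emph{Rev. Mod. Phys.} 48:571--585, 1976.
\bibitem{svdw} K. Sch\"utte and B. L. van der Waerden. Auf welcher Kugel haben 5, 6, 7, 8 oder 9
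Punkte mit Mindestabstand Eins Platz? \emph{Math. Ann.} 123:96--124, 1951.
\bibitem{yaras} C. Yaras, P. Wang, Z. Zhu, L. Balzano and Q. Qu. Neural collapse with normalized
features: a geometric analysis over the Riemannian manifold. \emph{NeurIPS}, 2022.
\bibitem{zhu} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam and Q. Qu. A geometric analysis of
neural collapse with unconstrained features. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Related Work}

Models with free features go back to \cite{mixon,fang,lu}. When the dimension is large enough to hold
a simplex, benign landscapes have been established with weight decay \cite{zhu}, on spheres
\cite{yaras}, and for the max-margin problem \cite{ji}. Those arguments find negative curvature in an
unused feature direction. We borrow this idea in Step~1 of Appendix~\ref{app:loss}, but when $C>d+1$
such a direction usually does not exist. Obtaining max-margin multipliers as limits of normalized
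softmax weights, as in our proof of \textbf{NC3}, follows \cite{lyu,ji}.

For many classes, Lu and Steinerberger \cite{lu} study the uniform distribution of minimizers as
$C\to\infty$. Jiang et al.\ \cite{jiang} identify zero-temperature global optima on spheres with
softmax codes, and Alcala et al.\ \cite{alcala} classify these for $d+2\le C\le2d$. Garrod et al.\
\cite{garrod} relate softmax codes to the implicit bias of depth.

We use two standard devices from Markov chain theory: nonnegativity of entropy production
\cite{schnak}, and elimination of states \cite{meyer}.

\section{Proof of Proposition \ref{prop:wd}}

The loss $L$ is unchanged when one vector is added to every $M_y$. Hence $\sum_y\nabla_{M_y}L=0$, and
every stationary point of \eqref{eq:wd} has $\sum_yM_y=0$.

The optimal seven-point code in $\R^3$ is unique up to isometry and relabeling \cite{svdw}. It has
$t=\cot40^\circ\cot80^\circ=0.21013\ldots$, and consists of the north pole, a horizontal equilateral
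triangle at height $t$, and another at height $-\sqrt{(1+2t)/3}$. Therefore
\[
\Big\|\sum_y(x_y-M_y/\rho)\Big\|=\big|1+3t-\sqrt{3+6t}\big|=0.4337\ldots>7\cdot0.06 .\qquad\qed
\]

\section{Proof of Theorem \ref{thm:main}}

\subsection{Background}

The letters $c$ and $K$ denote positive constants that depend only on $C,n_1,\dots,n_C$ and may change
from line to line. We take $\rho$ large in terms of the same data. In
Appendices~\ref{app:aux}--\ref{app:dual}, all limits as $\rho\to\infty$ are uniform in $d$ and in the
point considered.

\subsubsection{Gradient Calculation}

Fix a stationary point, and let $V=\operatorname{span}\{M_y-M_k\}_{y,k}$. The function $\ell_y$ is
convex, so each $z_{y,i}$ minimizes it over the ball. Moreover, $\ell_y$ depends only on the
orthogonal projection of its argument to $V$, and it is strictly convex on $V$. So all features of
class $y$ have the same projection $z_y\in V$, which also minimizes $\ell_y$ over the ball. If
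$\|z_y\|=\rho$, then all these features equal $z_y$. Define
\[
\theta_y=\|z_y\|/\rho,\qquad T=\{y:\theta_y<1\},\qquad e_y=\rho^2-\|M_y\|^2,\qquad
m_{yk}=\ip{z_y}{M_y-M_k},
\]
\[
p_{yk}=\frac{e^{\ip{z_y}{M_k}}}{\sum_je^{\ip{z_y}{M_j}}},\qquad \Lambda_{yk}=n_yp_{yk},\qquad
r_y=\sum_{k\ne y}\Lambda_{yk},\qquad A=\sum_{y,k}\Lambda_{yk}m_{yk}.
\]
We have $m_{yk}=\log(p_{yy}/p_{yk})\le\log(1/p_{yk})$. Also $p_{yy}\ge1/C$, because
$\ell_y(z_y)\le\ell_y(0)$. The entropy bound and $\log(1/p)\le(1-p)/p$ then give
\begin{equation}\label{eq:basic}
A\le N\log C,\qquad L\le C\sum_yr_y .
\end{equation}

Let $\nu_y$ be the multiplier of $M_y$. The features of class $y$ have a common multiplier, which we
write as $\mu_y/n_y$. Indeed, for $y\notin T$ they coincide, and for $y\in T$ the gradient of $\ell_y$
vanishes at $z_y$ and hence at each of them. Thus $\mu_y=0$ if $\theta_y<1$, and $\nu_y=0$ if $e_y>0$.
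Stationarity in the features reads
\begin{equation}\label{eq:E1}
\mu_yz_y=\sum_k\Lambda_{yk}(M_y-M_k).
\end{equation}
Stationarity in the classifier reads $\nu_yM_y=\sum_iz_{y,i}-\sum_{k,i}p_{ky}z_{k,i}$. Pair these two
equations with $z_y$ and $M_y$ respectively and sum over $y$. Also sum the second equation itself.
This gives
\begin{equation}\label{eq:A}
A=\rho^2\sum_y\mu_y=\rho^2\sum_y\nu_y,\qquad\sum_y\nu_yM_y=0 .
\end{equation}

If $A=0$, then by \eqref{eq:E1} each $M_y$ is an average of all the $M_k$ with positive weights, so
they are all equal. If $A>0$, then $0$ is a convex combination of the $M_y$, so they all lie in $V$.
Projecting the classifier equation to $V$ then yields
\begin{equation}\label{eq:E2}
\nu_yM_y=\sum_k(\Lambda_{yk}z_y-\Lambda_{ky}z_k).
\end{equation}
When $A>0$ the $M_k$ are not all equal, so strict convexity of the ball gives
\begin{equation}\label{eq:T}
M_y=\sum_kp_{yk}M_k,\qquad\|M_y\|<\rho,\qquad\mu_y=\nu_y=0\qquad\text{for }y\in T .
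\end{equation}

\subsubsection{Reduction to Three Lemmas}

\begin{lemma}[\textbf{Convergence}]\label{lem:conv}
For small $\alpha$, both methods converge and never increase $L$. The limit of PGD is stationary. The
limit of RGD is stable for almost every initialization.
\end{lemma}

\begin{lemma}[\textbf{Vanishing Loss}]\label{lem:loss}
Consider a stationary point with $L<\log2$, or a stable point with $d\ge3$. For large $\rho$ we have
$T=\emptyset$, $L\le e^{-c\rho^2}$, and $m_{yk}\ge c\rho^2$ for all $y\ne k$.
\end{lemma}

\begin{lemma}[\textbf{Self-Duality}]\label{lem:dual}
A stationary point that satisfies the conclusions of Lemma~\ref{lem:loss} satisfies \textbf{NC2}.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lemmas give convergence, the loss bound, \textbf{NC1} and \textbf{NC2}.

Since the $z_y$ have equal norms, the one nearest to $z$ maximizes $\ip{z_y}{z}$. This number differs
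from $\ip{M_y}{z}$ by at most $\|z\|\Delta$. Training features have logit gap at least
$c\rho^2>2\rho\Delta$. This proves \textbf{NC4}.

For \textbf{NC3}, let $\bM/\rho\to X$ along a sequence $\rho\to\infty$. By \textbf{NC2},
$z_y/\rho\to x_y$. So the $x_y$ are unit vectors and $m_{yk}/\rho^2\to1-\ip{x_y}{x_k}$, whence
$t(X)\le1-c$. Put $R=\sum_yr_y$. After passing to a subsequence, the limits
$\pi_{yk}=\lim(\Lambda_{yk}+\Lambda_{ky})/R$ exist for $y\neq k$, and they are not all zero. Since
$\Lambda_{yk}=n_yp_{yy}e^{-m_{yk}}$, the ratio $\Lambda_{yk}/R$ is exponentially small in $\rho^2$
unless $\{y,k\}$ is a contact. Adding \eqref{eq:E1} and \eqref{eq:E2} gives
\[
\sum_{k\ne y}(\Lambda_{yk}M_k+\Lambda_{ky}z_k)=(r_y-\nu_y)M_y+(r_y-\mu_y)z_y .
\]
By \eqref{eq:A}, $\mu_y,\nu_y\le A/\rho^2\le2R$. Dividing by $\rho R$ and passing to the limit shows
that $\sum_{k\ne y}\pi_{yk}x_k$ is a multiple of $x_y$. Pairing with $x_y$ identifies the multiple as
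\begin{equation}\label{eq:limit}
\lim\frac{2r_y-\mu_y-\nu_y}{R}=t(X)\sum_{k\ne y}\pi_{yk}.
\end{equation}
This proves \eqref{eq:stress}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conv}}

We use two published results.
\begin{itemize}
\item Let $f$ be real analytic on $\R^m$, and let $\Omega$ be compact and semialgebraic. For small
$\alpha$, every sequence in $\Omega$ with
$w_{j+1}\in\operatorname{Proj}_\Omega(w_j-\alpha\nabla f(w_j))$ converges, and $f(w_j)$ is
nonincreasing. This is the gradient projection theorem of \cite[Section 5]{abs}, with the
{\L}ojasiewicz inequality of \cite{bdl}.
\item Let $g$ be a $C^1$ self-map of a smooth manifold with everywhere invertible differential. The
points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than
$1$ form a null set \cite[Theorem 2]{lee}.
\end{itemize}

PGD is gradient projection on a product of balls. It therefore converges to a fixed point, and its
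fixed points are stationary.

Lift each $x$ to $(x,s_x)$ with $s_x=\sqrt{\rho^2-\|x\|^2}$. Then RGD becomes gradient projection $g$
on a product of spheres in $\R^{d+1}$, so it also converges to a fixed point. At that point
$(\nabla_xL,0)=-\kappa_x(x,s_x)$ with $1+\alpha\kappa_x>0$. In particular, $\kappa_x=0$ if
$\|x\|<\rho$. Differentiating the normalization gives $Dg=I-\alpha B^{-1}H$ on the tangent space. Here
$B$ multiplies block $x$ by $1+\alpha\kappa_x$, and $H$ is the symmetric operator with quadratic form
\[
D^2L[\xi,\xi]+\sum_x\kappa_x(\|\xi_x\|^2+\sigma_x^2),\qquad(\xi_x,\sigma_x)\perp(x,s_x).
\]
If $H$ has a negative eigenvalue, then so does $B^{-1}H$, and $Dg$ has an eigenvalue greater than $1$.
For small $\alpha$ the map $g$ is $C^1$-close to the identity, so $Dg$ is invertible everywhere. The
lift is a diffeomorphism from the open ball to an open hemisphere. Hence $H\succeq0$ at the limit for
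almost every initialization.

When $\|x\|=\rho$, varying $\sigma_x$ alone shows that $\kappa_x\ge0$. Every admissible $\xi$ extends to
a tangent vector with $\kappa_x\sigma_x=0$ for all $x$. This gives \eqref{eq:stable}.\qed

\subsection{Two First-Order Estimates}\label{app:aux}

In this subsection the point is stationary and $A>0$. Choose $\hat z_y\in V$ of norm $\rho$ with
$z_y=\theta_y\hat z_y$.

\begin{lemma}[\textbf{Flow and Energy}]\label{lem:energy}
Put $F_{yk}=\theta_y\Lambda_{yk}$, and let $f_y=\sum_k(F_{ky}-F_{yk})$ be the net inflow at $y$. Then
\[
-\nu_y\le f_y\le A/\rho^2,\qquad
\sum_{y,k}F_{yk}\|\hat z_y-\hat z_k\|^2\le2A,\qquad
\sum_{y,k}F_{yk}\|M_y-M_k\|^2\le2A .
\]
The same holds on any subset of classes that contains the supports of $\mu$ and $\nu$, for any
nonnegative weights that satisfy \eqref{eq:E1} and \eqref{eq:E2} on this subset.
\end{lemma}

\begin{proof}
Pairing \eqref{eq:E2} with $\hat z_y$ gives
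\[
-\rho^2f_y+\tfrac12\sum_kF_{ky}\|\hat z_k-\hat z_y\|^2=\nu_y\ip{M_y}{\hat z_y}\le\rho^2\nu_y .
\]
Since $\sum_yf_y=0$ and $\rho^2\sum_y\nu_y=A$, the first two claims follow. In particular
$e_yf_y\ge0$, because $\nu_y=0$ when $e_y>0$. Now pair \eqref{eq:E1} with $\theta_yM_y$ and sum, using
$2\ip{M_y}{M_y-M_k}=\|M_y-M_k\|^2+e_k-e_y$:
\[
\tfrac12\sum_{y,k}F_{yk}\|M_y-M_k\|^2+\tfrac12\sum_ye_yf_y=\sum_y\theta_y\mu_y\ip{z_y}{M_y}\le A .
\]
This proves the third claim. No other property of the weights was used.
\end{proof}

\begin{lemma}[\textbf{Self-Bounding Inequality}]\label{lem:self}
Let $D\subseteq T$, and let $I$ be its complement. Suppose that $\min_I\theta_y>0$ and
\[
\frac{\max_D\theta_y+A/\rho^2}{\min_I\theta_y}\le\varepsilon,
\]
where the maximum over the empty set is $0$. If $\varepsilon\le1/K$, then
$A\le K\varepsilon\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
\emph{Eliminating $D$.} The set $I$ is nonempty, since some $\mu_y$ is positive. Let $h_j(k)$ be the
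probability that the Markov chain with transition matrix $p$, started at $j$, first visits $I$ at $k$.
Thus $h_j(k)=\mathbf 1_{j=k}$ for $j\in I$, and $h_j(k)=\sum_lp_{jl}h_l(k)$ for $j\in D$. Put
\[
\tL_{yk}=\Lambda_{yk}+\sum_{j\in D}\Lambda_{yj}h_j(k)\qquad(y,k\in I).
\]
The rows of $\tL$ sum to $n_y$. By \eqref{eq:T}, $M_j=\sum_{k\in I}h_j(k)M_k$ for $j\in D$, so $\tL$
satisfies \eqref{eq:E1} on $I$. Next fix $k\in I$, multiply \eqref{eq:E2} by $h_y(k)$, and sum over all
$y$. Since $\nu$ vanishes on $D$,
\[
\nu_kM_k=\sum_yz_y\sum_j\Lambda_{yj}\big(h_y(k)-h_j(k)\big)=n_kz_k-\sum_{y\in I}\tL_{yk}z_y .
\]
So $\tL$ also satisfies \eqref{eq:E2} on $I$, and Lemma~\ref{lem:energy} applies to it.

\emph{Clustering.} Set $\delta_0=1$ and $\delta_{i+1}=\delta_i^2/(20C)$. Let $G_i$ be the graph on $I$
that joins $y$ and $k$ when $\|M_y-M_k\|\le\delta_i\rho$. The number of components is nondecreasing in
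$i$ and at most $C$. So $G_i$ and $G_{i+1}$ have the same components for some $i<C$. Write
$\delta=\delta_i$. Each component has diameter at most $\eta=\delta^2\rho/20$, and different components
are more than $\delta\rho$ apart. Call $(y,k)\in I^2$ a \emph{cross pair} if $y$ and $k$ lie in
different components. Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:cross}
\sum_{\rm cross}\theta_y\tL_{yk}\le\frac{2A}{\delta^2\rho^2}.
\end{equation}

Choose one classifier vector in each component, and let $Y_y$ be the one chosen in the component of
$y$. Pair equation \eqref{eq:E2} for $\tL$ with $Y_y$ and sum. Only cross pairs survive, so
\[
\tfrac{19}{20}A\le\sum_{y\in I}\nu_y\ip{M_y}{Y_y}=\sum_{\rm cross}\tL_{yk}\ip{z_y}{Y_y-Y_k}
\le\sum_{\rm cross}\tL_{yk}(m_{yk}+2\eta\rho\theta_y)\le\sum_{\rm cross}\tL_{yk}m_{yk}+\tfrac15A .
\]
Now $m_{yk}\le\log(1/p_{yk})$. For fixed $y$, the right side is nonnegative and is an affine function
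of $M_k$. Hence $\sum_{k\in I}h_j(k)\log(1/p_{yk})=\log(1/p_{yj})$ for $j\in D$. With
$\varphi(p)=p\log(1/p)$ we obtain
\[
\tfrac34A\le\sum_{\rm cross}n_y\varphi(p_{yk})+\sum_{y\in I,\,j\in D}n_y\varphi(p_{yj}).
\]
Every probability on the right is at most $K\varepsilon$. For cross pairs this follows from
\eqref{eq:cross}. For $j\in D$ it follows from
$\theta_yp_{yj}\le\sum_kF_{kj}=n_j\theta_j+f_j\le n_j\theta_j+A/\rho^2$. Since $\varphi$ increases on
$(0,1/e]$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:loss}}\label{app:loss}

It suffices to prove that $T=\emptyset$ and $L\le e^{-c\rho^2}$. The margin bound then follows from
$e^{-m_{yk}}\le e^L-1$, after decreasing $c$.

\subsubsection{Stationary Points with $L<\log2$}

Here $p_{yy}>1/2$, so $m_{yk}>0$ for $k\ne y$. Pairing \eqref{eq:E1} with $z_y$ gives $\mu_y>0$. Hence
$T=\emptyset$ and $A>0$. By \eqref{eq:basic}, Lemma~\ref{lem:self} applies with $D=\emptyset$ and
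$\varepsilon=A/\rho^2$. It gives $\log(\rho^2/A)\ge\rho^2/K$, so $A\le e^{-c\rho^2}$.

Suppose that $m_{yk}\le1$ for some $k\ne y$. Then $\Lambda_{yk}\ge1/(2e)$, and Lemma~\ref{lem:energy}
gives $\|M_y-M_k\|^2\le4eA$. So $m_{yk}$ and $m_{ky}$ both tend to $0$, and $L\ge2\log2-o(1)$, a
contradiction. Thus all margins exceed $1$, and $L\le C\sum_yr_y\le CA$.

\subsubsection{Stable Points with $d\ge3$}

Fix a class $y$, and define the quadratic forms
\[
a_y(u)=\sum_k\Lambda_{yk}\ip{M_k-M_y}{u}^2,\qquad b_y(v)=\sum_{k,i}p_{ky}\ip{z_{k,i}}{v}^2 .
\]
If $v\in V$ or $T=\emptyset$, then $b_y(v)=\sum_k\Lambda_{ky}\ip{z_k}{v}^2$.

Consider an admissible variation that moves $M_y$ by $v$, moves each $z_{y,i}$ by $u_i$, and fixes
everything else. The second derivative of $L$ is $-2(1-p_{yy})\sum_i\ip{u_i}{v}$ plus, for each sample,
the softmax variance of the first-order change of its logits. We bound this variance by the second
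moment about $\ip{M_y}{u_i}$ for samples of class $y$, and about $0$ for the other samples. Then
\eqref{eq:stable} gives
\begin{equation}\label{eq:test}
2(1-p_{yy})\sum_i\ip{u_i}{v}\le\frac1{n_y}\sum_i\big(\mu_y\|u_i\|^2+a_y(u_i)\big)+\nu_y\|v\|^2+b_y(v).
\end{equation}
Taking a unit vector $v$ and $u_i=\tau v$ for all real $\tau$ yields
\begin{equation}\label{eq:disc}
r_y^2\le\big(\mu_y+a_y(v)\big)\big(\nu_y+b_y(v)\big).
\end{equation}
This is valid when $y\notin T$ and $v\perp z_y,M_y$. It is also valid when $A>0$, $y\in T$ and $v$ is
any unit vector of $V$. In that case $M_y$ is interior by \eqref{eq:T}. A feature $z_{y,i}$ of norm
$\rho$ has a nonzero component in $V^\perp$, and adding a multiple of this component to $u_i$ makes
$u_i\perp z_{y,i}$. Since $\mu_y=0$, this changes no term of \eqref{eq:test}.

\medskip\noindent
\textbf{Step 1: $A>0$, and $\dim V\ge2$ if $T\ne\emptyset$.}
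If $A=0$, then $V=0$ and all $\mu_y$ vanish. If $A>0$, $y\in T$ and $\dim V\le1$, then $M_y\in V$ and
$\mu_y=0$. In either case, since $d\ge3$, some unit vector $v$ is orthogonal to $V$, $M_y$ and
$z_{y,1}$. Take $u_1=\tau v$ and the other $u_i$ equal to zero. The right side of \eqref{eq:test} does
not depend on $\tau$, while the left side tends to infinity with $\tau$. This is a contradiction.

\medskip\noindent
\textbf{Step 2: $A\to0$.}
One of the $C+1$ disjoint intervals $(\rho^{-(i+1)/(C+1)},\rho^{-i/(C+1)})$, $0\le i\le C$, contains no
$\theta_y$. Let $D$ consist of the classes whose $\theta_y$ lies below this interval. By
\eqref{eq:basic}, Lemma~\ref{lem:self} applies with $\varepsilon=\rho^{-1/(C+1)}+N(\log C)/\rho$. Hence
$A\to0$.

\medskip\noindent
\textbf{Step 3: $\theta_y\le16A^2$ for $y\in T$.}
By \eqref{eq:T}, $\sum_kp_{yk}m_{yk}=0$. So $m_{yk}\le0$ for some $k\ne y$, which gives $p_{yy}\le1/2$
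and $r_y\ge1/2$. By Step~1 there is a unit vector $v\in V$ orthogonal to $\hat z_y$.
Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:ab}
\theta_ya_y(v)\le2A,\qquad b_y(v)=\sum_k\theta_kF_{ky}\ip{\hat z_k-\hat z_y}{v}^2\le2A .
\end{equation}
Now \eqref{eq:disc} yields $\theta_y/4\le4A^2$.

\medskip\noindent
\textbf{Step 4: $A\le e^{-c\rho^2}$.}
Apply Lemma~\ref{lem:self} with $D=T$ and $\varepsilon=16A^2+A/\rho^2$. Since $\varepsilon\ge A^2$, we
get $1\le K(A+\rho^{-2})\log(1/A)$. By Step~2, $A\log(1/A)\to0$. Hence $\log(1/A)\ge c\rho^2$.

\medskip\noindent
\textbf{Step 5: $T=\emptyset$.}
Suppose that $y\in T$. Take an orthonormal basis $(v_l)$ of $V$ that diagonalizes $a_y$. By
\eqref{eq:disc},
\begin{equation}\label{eq:trace}
\tfrac14\le\sum_la_y(v_l)b_y(v_l)=\sum_{k,j}\Lambda_{ky}\Lambda_{yj}\ip{z_k}{M_j-M_y}^2 .
\end{equation}
By Steps 3 and 4, $\rho\|z_k\|\to0$ for $k\in T$. So the terms with $k\in T$ tend to zero, and
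$p_{yj}\ge1/(2C)$ for all $j$.

Now let $k\notin T$. Then $p_{ky}\le F_{ky}\le n_y\theta_y+A/\rho^2\to0$. By \eqref{eq:T},
\[
\sum_jp_{yj}\log(1/p_{kj})=\log(1/p_{ky}).
\]
All summands are nonnegative, so $0\le\log(1/p_{kj})\le2C\log(1/p_{ky})$. It follows that
\[
|\ip{z_k}{M_j-M_y}|=|\log(p_{kj}/p_{ky})|\le2C\log(1/p_{ky}).
\]
The terms of \eqref{eq:trace} with this $k$ therefore sum to at most $Kp_{ky}\log^2(1/p_{ky})\to0$. This
contradicts \eqref{eq:trace}.

\medskip\noindent
\textbf{Step 6: the loss.}
For each $y$, choose a unit vector $v\in\R^d$ orthogonal to $z_y$ and $M_y$. Since $T=\emptyset$, the
bounds \eqref{eq:ab} hold for this $v$, with $\theta_y=1$. Also $\mu_y,\nu_y\le A/\rho^2\le A$. So
\eqref{eq:disc} gives $r_y\le3A$. By \eqref{eq:basic}, $L\le3C^2A$, and Step~4 finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

Now $\|z_y\|=\rho$ for all $y$. Put $w_y=z_y-M_y$. Pairing \eqref{eq:E1} with $z_y$ and using
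$m_{yk}\ge c\rho^2$ gives
\begin{equation}\label{eq:mu}
\mu_y\ge c\,r_y .
\end{equation}

\noindent
\textbf{Step 1: an inequality at each class.}
Define
\[
U_{yk}=\Lambda_{yk}\ip{w_y}{w_y-w_k}+(\Lambda_{yk}-\Lambda_{ky})\big(\ip{z_k}{w_y}+\tfrac12e_y\big),
\]
so that $U_{yy}=0$. Subtract \eqref{eq:E2} from \eqref{eq:E1} and pair with $w_y$. Since
$M_y-M_k-z_y=-(w_y-w_k)-z_k$, the result is
\[
\mu_y\ip{z_y}{w_y}-\nu_y\ip{M_y}{w_y}+\tfrac12e_yf_y+\sum_kU_{yk}=0 .
\]
We have $2\ip{z_y}{w_y}=\|w_y\|^2+e_y$ and $-2\ip{M_y}{w_y}=\|w_y\|^2-e_y$. Moreover $\nu_ye_y=0$, and
$e_yf_y\ge0$ by Lemma~\ref{lem:energy}. Hence
\begin{equation}\label{eq:site}
\tfrac12\mu_y\|w_y\|^2+\sum_kU_{yk}\le0 .
\end{equation}

\noindent
\textbf{Step 2: an identity for each pair.}
Write $s_{yk}=\Lambda_{yk}+\Lambda_{ky}$ and $g_{yk}=|\Lambda_{yk}-\Lambda_{ky}|$. From
$\ip{z_y}{M_y}=\rho^2-\frac12(\|w_y\|^2+e_y)$ we get
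\begin{align*}
\ip{z_k}{w_y}-\ip{z_y}{w_k}&=\ip{z_y}{M_k}-\ip{z_k}{M_y}\\
&=m_{ky}-m_{yk}-\tfrac12(\|w_y\|^2-\|w_k\|^2)-\tfrac12(e_y-e_k).
\end{align*}
Combine this with $2\ip{w_y}{w_y-w_k}=\|w_y-w_k\|^2+\|w_y\|^2-\|w_k\|^2$. The terms in
$\|w_y\|^2-\|w_k\|^2$ and $e_y-e_k$ cancel, leaving
\[
U_{yk}+U_{ky}=\tfrac12s_{yk}\|w_y-w_k\|^2+(\Lambda_{yk}-\Lambda_{ky})(m_{ky}-m_{yk}).
\]
Next, $m_{ky}-m_{yk}=\log(\Lambda_{yk}/\Lambda_{ky})-\log(\Lambda_{yy}/\Lambda_{kk})$. Let
$\sigma=\max_{y,k}|\log(\Lambda_{yy}/\Lambda_{kk})|$. Then $\sigma\le\log(NC)$ in general, and
$\sigma\le L$ for balanced data. Since $(a-b)\log(a/b)\ge(a-b)^2/(a+b)$ for $a,b>0$,
\begin{equation}\label{eq:pair}
U_{yk}+U_{ky}\ge\tfrac12s_{yk}\|w_y-w_k\|^2+\frac{g_{yk}^2}{s_{yk}}-\sigma g_{yk}.
\end{equation}

\noindent
\textbf{Step 3: one class at a time.}
Summing \eqref{eq:site} over all classes controls only those with the largest weights, and the weights
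can differ by exponential factors. We therefore localize the sum.

Let $S$ be a nonempty set of classes. Put $\delta=\max_{k\notin S}\|w_k\|$, with $\delta=0$ if $S$
contains every class. For $k\notin S$ we have $e_k\le2\rho\delta$. So for $y\in S$ and $k\notin S$,
\begin{equation}\label{eq:boundary}
U_{ky}\le s_{yk}\delta\|w_y-w_k\|+2\rho\delta g_{yk}
\le\tfrac14s_{yk}\|w_y-w_k\|^2+s_{yk}\delta^2+2\rho\delta g_{yk}.
\end{equation}
Let $E$ be the set of unordered pairs of distinct classes that meet $S$. Summing \eqref{eq:site} over
$y\in S$ gives
\[
\tfrac12\sum_{y\in S}\mu_y\|w_y\|^2+\sum_{\{y,k\}\in E}(U_{yk}+U_{ky})\le\sum_{y\in S,\,k\notin S}U_{ky}.
\]
Put $\psi(x)=\min\{x,x^2\}$. For $x\ge0$ and $0\le g\le s$ we have $xg-g^2/s\le s\psi(x)$. Inserting
\eqref{eq:pair} and \eqref{eq:boundary}, we obtain
\begin{equation}\label{eq:local}
\tfrac12\sum_{y\in S}\mu_y\|w_y\|^2+\tfrac14\sum_Es_{yk}\|w_y-w_k\|^2
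\le B\sum_Es_{yk},\qquad B=\delta^2+\psi(\sigma+2\rho\delta).
\end{equation}

Choose an ordered pair $(y,k)$ with $\{y,k\}\in E$ for which $\Lambda_{yk}$ is largest. The right side
of \eqref{eq:local} is at most $C^2\Lambda_{yk}B$. If $y\in S$, then \eqref{eq:mu} gives
$\|w_y\|^2\le KB$. Otherwise $k\in S$, and $\|w_k\|\le\delta+\|w_y-w_k\|\le K\sqrt B$. In both cases
some class $j\in S$ has $\|w_j\|^2\le KB$.

Start with $S$ equal to the set of all classes, and remove such a class $C$ times. Let $\delta_j$ be the
largest $\|w_k\|$ among the first $j$ classes removed. Then $\delta_0=0$, $\delta_C=\Delta$, and
\[
\delta_{j+1}^2\le K\big(\delta_j^2+\psi(\sigma+2\rho\delta_j)\big).
\]
For balanced data, $\psi(x)\le x^2$ gives $\delta_{j+1}\le K(L+\rho\delta_j)$. Hence
$\Delta\le K\rho^{C-1}L$. In general, $\psi(x)\le x$ and $\delta_j\le2\rho$ give
$\delta_{j+1}^2\le K(1+\rho\delta_j)$. By induction, $\delta_j\le K\rho^{1-2^{1-j}}$ for $j\ge1$.\qed

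\section{Proof of Theorem \ref{thm:trap}}

On the product of unit balls, define the normalized margin
\[
\Gamma(\zeta)=\min_{y,\,i,\,k\ne y}\ip{h_{y,i}}{u_y-u_k},\qquad \zeta=(u,h)=(\bM,\bZ)/\rho .
\]
Write $t=t(X)$. On $\mathcal O_X$ we have $\Gamma=1-t>0$.

\medskip\noindent
\textbf{Step 1: $\Gamma<1-t$ near $\mathcal O_X$, except on $\mathcal O_X$.}
Let $\zeta$ be close to $\mathcal O_X$ with $\Gamma(\zeta)\ge1-t$. Choose any one feature $h_y$ from each
class. For $y\ne k$,
\[
2(1-t)\le\ip{h_y-h_k}{u_y-u_k}.
\]
Near $\mathcal O_X$, all the numbers $\ip{h_y}{u_y-u_k}$ and $\ip{u_y}{h_y-h_k}$ are positive. So
rescaling the four vectors to unit length increases the right side, strictly unless they already have
unit length.

Write the rescaled vectors as $\hat h_y=c_yv_y+q_y$ and $\hat u_y=c_yv_y-q_y$, where $v_y$ is a unit
vector and $q_y\perp v_y$. With $s_y=\|q_y\|$ we have $c_y^2+s_y^2=1$ and $c_y>s_y$. Since
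$|c_y^2-c_k^2|=|s_y^2-s_k^2|$, it follows that $|c_y-c_k|\le|s_y-s_k|\le\|q_y-q_k\|$. Therefore
\begin{align*}
2(1-t)\le\ip{\hat h_y-\hat h_k}{\hat u_y-\hat u_k}
&=c_yc_k\|v_y-v_k\|^2+(c_y-c_k)^2-\|q_y-q_k\|^2\\
&\le c_yc_k\|v_y-v_k\|^2 .
\end{align*}
So $(v_y)$ is a code with maximal correlation at most $t$, close to an orthogonal image of $X$. Since
$X$ is jammed, $(v_y)$ is itself such an image.

For a contact, $\|v_y-v_k\|^2=2(1-t)$, so all the inequalities above are equalities. This forces
$c_y=c_k=1$, and the four original vectors have unit length. Every point of a jammed code is in a
contact, since otherwise it could be moved on its own. Hence $h_y=u_y=v_y$ for all $y$. The features
were chosen arbitrarily, so $\zeta\in\mathcal O_X$.

\medskip\noindent
\textbf{Step 2: trapping.}
Decrease $\varepsilon$ so that Step~1 applies within distance $2\varepsilon$ of $\mathcal O_X$. By
compactness, there is $\eta\in(0,(1-t)/2)$ such that $\Gamma\le1-t-2\eta$ on the shell
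$\varepsilon\le\operatorname{dist}(\zeta,\mathcal O_X)\le2\varepsilon$. Let $\mathcal U$ be the set of
interior points of the product of unit balls with $\operatorname{dist}(\zeta,\mathcal O_X)<\varepsilon$
and $\Gamma(\zeta)>1-t-\eta$. It is open and nonempty. We have
\[
\log\big(1+e^{-\rho^2\Gamma(\zeta)}\big)\le L(\rho\zeta)\le NCe^{-\rho^2\Gamma(\zeta)} .
\]
So for large $\rho$, every value of $L(\rho\zeta)$ on $\mathcal U$ is smaller than every value on the
shell. For small $\alpha$, each step moves $\zeta$ by less than $\varepsilon$ and, by
Lemma~\ref{lem:conv}, does not increase $L$. The iterates can therefore neither enter the shell nor
jump over it.\qed

\section{Proof of Corollary \ref{cor:global}}

Let $\pi$ be the weights constructed in the proof of \textbf{NC3}. Put $W_y=\sum_{k\ne y}\pi_{yk}$ and
$t=t(X)$.

\medskip\noindent
\textbf{(i)} Let $\vartheta\le2\pi/C<\pi$ be the smallest angle between two points of $X$. If $W_y>0$,
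the tangential part of \eqref{eq:stress} shows that $x_y$ has contacts at both angles $\pm\vartheta$,
with equal positive weights. So the nonempty set $\{x_y:W_y>0\}$ is invariant under rotation by
$\vartheta$. It is a regular polygon with angular gap $\vartheta$, which leaves no room for further
points.

\medskip\noindent
\textbf{(ii)} By Rankin's bound \cite{rankin}, every code with $C\ge d+2$ has $t\ge0$. Suppose that
$t>0$. Choose $y$ with $W_y$ largest, and choose $j$ with $\pi_{yj}>0$. Summing \eqref{eq:stress} over
all classes gives $\sum_kW_kx_k=0$. If $y$ had at least $d$ contacts, at most one other class would fail
to be a contact of $y$. Then
\[
0=\sum_kW_k\ip{x_y}{x_k}\ge W_y+tW_j-W_y>0 .
\]
So $y$ has at most $d-1$ contacts.

Return to the sequence of stable points that converges to $X$. Call a quantity \emph{negligible} if it
is exponentially small in $\rho^2$ along this sequence. Choose a unit vector $u$ orthogonal to $z_y$ and
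to $z_k$ for every contact $k\ne j$ of $y$. These are at most $d-1$ conditions. By \textbf{NC2}, $u$ has
negligible inner product with $M_y$ and with these $M_k$.

For balanced data, $|m_{yj}-m_{jy}|\le4\rho\Delta\to0$ implies $\Lambda_{yj}/\Lambda_{jy}\to1$. So
$\Lambda_{yj}/R\to\pi_{yj}/2>0$. For classes $k\neq y$ that are not contacts of $y$, both
$\Lambda_{yk}/R$ and $\Lambda_{ky}/R$ are negligible. Pairing \eqref{eq:E1} with $u$ now shows that
$\ip{M_j}{u}$ is negligible too. Hence $a_y(u)=o(R)$.

Let $v$ be the projection of $u$ to $M_y^\perp$, so that $\|u-v\|$ is negligible. The terms of $b_y(v)$
with $k\ne y$ are $o(R)$ for the same reasons. The remaining term satisfies
\[
\Lambda_{yy}\ip{z_y}{v}^2\le N\Delta^2\le K\rho^{2C-2}R^2=o(R),
\]
by \textbf{NC2}, \eqref{eq:basic} and $R\le L\le e^{-c\rho^2}$. So \eqref{eq:test} with all $u_i=u$ gives
$2r_y-\mu_y-\nu_y\le o(R)$. By \eqref{eq:limit}, $tW_y\le0$, a contradiction. Hence $t=0$.\qed

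\end{document}
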